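# Many Treatments, Few Independent Groups: Minimax Bounds for Dynamic Panels under Sequential Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double machine learning estimates a large vector of treatment effects in a dynamic panel by least squares on residuals. We ask how many treatments any second stage can accommodate. We take the residuals as known, the errors as sequentially exogenous with bounded conditional variance, and the feedback rule as unknown. We do not assume mixing. There are $N$ observations in $M$ independent groups of equal length $T\ge d$, and each group's $d\times d$ Gram matrix lies within relative error $\delta\le1/2$ of a common nondegenerate mean. We give a tuning-free estimator of a single coefficient with error of order $N^{-1/2}\{1+(12\delta)^M\sqrt d\}$. We prove a minimax lower bound of the same form, with a smaller constant in place of 12 and up to a factor $\{1+\log d/\log(1/\delta)\}^{1/2}$. For fixed $M$ and $\delta=\sqrt{d\log N/N}\to0$, the rate assumed by Chernozhukov, Goldman, Semenova and Taddy (2018), uniform root-$N$ estimation is possible if and only if $d=O((N/\log N)^{M/(M+1)})$. Least squares requires $d=O((N/\log N)^{1/2})$.

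## 1 Introduction

A firm that estimates demand from its own records often has long histories for a few independent markets, and it wants many elasticities. Chernozhukov, Goldman, Semenova and Taddy (2018), henceforth CGST, propose to partial out the controls by machine learning and to run least squares on $d$ residualized treatments. Their $N$ observations fall into $M$ independent groups, and $M$ may stay fixed. Errors are sequentially exogenous, and the sample covariance of the treatments converges at rate $\sqrt{d\log N/N}$. Their Theorem 3.1 asserts root-$N$ normality of each linear combination of coefficients for $d=o(N/\log N)$, provided that the first stage is accurate enough.

We determine what these conditions permit when the first stage is perfect. The answer depends on $M$, which does not enter the growth conditions of CGST. Suppose that $M$ is fixed and that each group's Gram matrix is within $\delta=\sqrt{d\log N/N}\to0$ of its mean. Then one coefficient can be estimated uniformly at rate $N^{-1/2}$ if and only if
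$$d=O\big((N/\log N)^{M/(M+1)}\big).$$
The exponent is $1/2$ for one group, $2/3$ for two and $3/4$ for three. If also $d\le N^{1-\eta}$ for a fixed $\eta>0$, the minimax error has exact order
$$N^{-1/2}+(d/N)^{(M+1)/2}(\log N)^{M/2}.$$
Least squares stays at the exponent $1/2$ for every fixed $M$. Thus the normality claim of CGST needs further conditions, and no other estimator can restore its full range. When $M\ge2$, a better second stage does enlarge the valid range.

The lower bound holds in a favorable submodel. Groups are i.i.d. and stationary, prices are randomized, errors are standard normal, treatments have bounded coordinates, and the population covariance is the identity. The submodel does not satisfy a mixing condition. It therefore does not contradict the later version of CGST, Semenova et al. (2023), which assumes weak dependence.

The bias of least squares under feedback with many regressors is known (Nickell, 1981; Mikusheva and Sølvsten, 2023). The latter paper corrects it for linear feedback of finite duration. Mikusheva, Sølvsten and Jing (2026) treat clustered data in which the many controls are strictly exogenous. Lai and Wei (1982) and Shen et al. (2026) give sufficient conditions for normality based on stability of the Gram matrix. The closest lower bounds concern a single adaptive experiment. Khamaru et al. (2021) show that the self-normalized squared error for one coordinate can be of order $d\log N$ when $N\gtrsim d^3$; see also Lin et al. (2023) and Lattimore (2023). Those bounds impose neither concentration of the Gram matrix nor independence across groups. As far as we know, the factor $\delta^M$ is new in both the upper and the lower bound.

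Our methods have several antecedents. Expanding an inverse Gram matrix in products of independent factors comes from higher-order influence functions (Robins et al., 2008; Liu et al., 2017). Koltchinskii and Li (2023) use such Taylor expansions to estimate functionals of smoothness $s$ at rate $N^{-1/2}+(d/N)^{s/2}$. Our target is linear, and $M+1$ takes the place of $s$. The lower bound uses the method of two priors (Tsybakov, 2009; Cai and Low, 2011). It is related to Chamberlain's (2022) finding that feedback can destroy identification when individual effects are multivariate. The main new step is a design on the subsets of $\{1,\dots,M\}$, with feedback rules under which $M$ groups that do not communicate jointly conceal a shift of order $\delta^M$.

Section 2 gives examples, the model and the estimator. Section 3 states the results, and Section 4 discusses their conditions. Proofs are in the appendices.

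## 2 Examples and the Leave-Group-Out Correction

### 2.1 Motivating Examples

**Example 1 (Randomized Prices with Adaptive Assortments).** In period $t$, market $m$ offers a product with characteristics $X_{mt}\in\mathbb R^d$, chosen in light of that market's past sales. It then draws a price perturbation $P_{mt}=\pm1$ by a fair coin. The treatment is $D_{mt}=P_{mt}X_{mt}$, and sales are $Y_{mt}=D_{mt}'\beta_0+U_{mt}$. Both variables have mean zero given $X_{mt}$ and the past, so there is no first stage to estimate.

**Example 2 (Two Markets).** We describe the lower bound informally for $M=2$. Take four coefficients $b_\emptyset,b_1,b_2,b_{12}$. Market 1 first measures $b_1$ and $b_{12}$ with noise and chooses a sign $\epsilon_1$. It then measures $b_\emptyset+\delta\epsilon_1b_1$ and $b_2+\delta\epsilon_1b_{12}$. Market 2 does the same with the indices exchanged. Moving the coefficients in the direction
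$$(\delta^2,\ -\delta\epsilon_1,\ -\delta\epsilon_2,\ \epsilon_1\epsilon_2)$$
leaves all four late measurements unchanged. It shifts the early measurements of market $m$ by multiples of $\epsilon_m$, which looks like feedback from that market's early shocks to its own decision. Yet it moves $b_\emptyset$ by $\delta^2$ whatever the signs. Over many such blocks, these moves add up to order $\delta^2\sqrt d$ standard errors.

### 2.2 The Econometric Model

We use the residualized equation of CGST with one item per group, and omit their tildes:
$$Y_{mt}=D_{mt}'\beta_0+U_{mt},\qquad m\in[M],\quad t\in[T],\quad N=MT. \tag{2.1}$$
Define the group and pooled Gram matrices and the least squares estimator by
$$Q_m=\frac1T\sum_tD_{mt}D_{mt}',\qquad \bar Q=\frac1M\sum_mQ_m,\qquad \widehat\beta=\bar Q^{-1}\frac1N\sum_{m,t}D_{mt}Y_{mt}.$$
With known residuals, $\widehat\beta$ is the Orthogonal Least Squares estimator of CGST. We set our estimators to zero when $\bar Q$ is singular.

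### 2.3 The Leave-Group-Out Recipe

**Definition 2.1 (Corrected Least Squares).**

1. Compute $\widehat\beta$ and the residuals $\widehat U_{mt}=Y_{mt}-D_{mt}'\widehat\beta$.
2. For an invertible matrix $A$, let
$$W_m(A)=\sum_{r=0}^{M-1}\operatorname{Av}\,(I-A^{-1}Q_{i_1})\cdots(I-A^{-1}Q_{i_r})A^{-1},$$
where $\operatorname{Av}$ averages over ordered $r$-tuples of distinct indices in $[M]\setminus\{m\}$. The term $r=0$ is $A^{-1}$.
3. Report
$$\check\beta=\widehat\beta+\frac1N\sum_{m,t}W_m(\bar Q)D_{mt}\widehat U_{mt}.$$

For $M=1$ this is least squares. In general, recursion over subsets of groups gives the weights in $O(M2^M)$ matrix operations. The expansion point $\bar Q$ uses all the data. Reserving a group to estimate that point would cost one power of $\delta$. Averaging over orderings makes this unnecessary, because it makes $W_m(A)$ nearly constant in $A$ (Lemma C.3).

## 3 Theoretical Results

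### 3.1 High-Level Assumptions

**Assumption 3.1 (Sequential Exogeneity).** *The $M$ histories $(D_{mt},Y_{mt})_{t\le T}$ are independent. The matrix $Q=\mathbb EQ_m$ is positive definite and does not depend on $m$. With $\mathcal F_{mt}$ generated by $D_{mt}$ and the earlier observations of group $m$,*
$$\mathbb E[U_{mt}\mid\mathcal F_{mt}]=0,\qquad \mathbb E[U_{mt}^2\mid\mathcal F_{mt}]\le\bar\sigma^2.$$

Throughout, $0<\delta\le1/2$. Define
$$\mathcal E_\delta=\Big\{\max_m\|Q^{-1/2}Q_mQ^{-1/2}-I\|\le\delta\Big\},\qquad \kappa=\Big(1+\frac{\log d}{\log(1/\delta)}\Big)^{1/2}.$$

**Definition 3.1 (Model Classes).** *The class $\mathcal P(\delta)$ consists of the laws that satisfy Assumption 3.1 with $\bar\sigma=1$, $Q\succeq I$ and $\mathrm P(\mathcal E_\delta)=1$. The subclass $\mathcal P^*(\delta)$ also requires the following.*

- *(a) The groups are identically distributed, and each is a stretch of a strictly stationary process.*
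- *(b) $D_{mt}=P_{mt}X_{mt}$, where both factors are observed and $\|X_{mt}\|_\infty\le3$. Given $X_{mt}$ and the past, $P_{mt}$ is a fair sign and $U_{mt}$ is an independent $N(0,1)$ variable.*
- *(c) $Q=I$.*
- *(d) $\|\beta_0\|^2\le100\,d/T$.*

### 3.2 A Lower Bound for All Estimators

**Theorem 3.1 (Minimax Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $M\ge1$, $T\ge d\ge1$ and $0<\delta\le1/2$. For every estimator $\widehat\theta$ of the first coefficient $\beta_{0,1}$, some law in $\mathcal P^*(\delta)$ satisfies*
$$\mathrm P\left(|\widehat\theta-\beta_{0,1}|\ge\frac1{8\sqrt N}\Big\{1+\frac{(c\delta)^M\sqrt d}{\kappa}\Big\}\right)\ge\frac25.$$

The theorem also constrains confidence intervals. If an interval has 95% coverage throughout $\mathcal P^*(\delta)$, take $\widehat\theta$ to be its midpoint. Under some law, its half-length is then at least the displayed bound with probability at least $0.35$.

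### 3.3 An Estimator with the Same Power of $\delta$

**Theorem 3.2 (Corrected Least Squares).** *Let Assumption 3.1 hold, let $0<\delta\le1/2$, and let $\alpha$ be a nonrandom vector with $\alpha'Q^{-1}\alpha=1$.*

*(a) For all $M,T,d$,*
$$\sqrt N\alpha'(\check\beta-\beta_0)=\frac1{\sqrt N}\sum_{m,t}\alpha'Q^{-1}D_{mt}U_{mt}+R_N,$$
*where*
$$\|R_N1_{\mathcal E_\delta}\|_{L^2}\le\bar\sigma\{5\delta+(12\delta)^M\sqrt d\}.$$

*(b) Suppose also that $\mathbb E[U_{mt}^2\mid\mathcal F_{mt}]=\sigma^2>0$ and $\mathbb E[U_{mt}^4\mid\mathcal F_{mt}]\le C$, with $\sigma$ and $C$ fixed. Let $N\to\infty$ with $d=o(N)$ and*
$$\delta\to0,\quad (12\delta)^M\sqrt d\to0,\quad \mathrm P(\mathcal E_\delta)\to1,\quad \max_{m,t}|\alpha'Q^{-1}D_{mt}|=o_P(\sqrt N).$$
*Then, with $\widehat\sigma^2=N^{-1}\sum_{m,t}\widehat U_{mt}^2$,*
$$\frac{\sqrt N\alpha'(\check\beta-\beta_0)}{\widehat\sigma(\alpha'\bar Q^{-1}\alpha)^{1/2}}\ \to_d\ N(0,1).$$

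The leading term in (a) is the usual linear approximation to least squares. Under the conditions of (b), the correction therefore adds no asymptotic variance.

### 3.4 Thresholds for Treatments and Groups

Let $\mathfrak R$ be the minimax root mean squared error for $\beta_{0,1}$, over either $\mathcal P(\delta)$ or $\mathcal P^*(\delta)$. For $T\ge d$, the two theorems give
$$\frac1{13}\Big\{1+\frac{(c\delta)^M\sqrt d}\kappa\Big\}\ \le\ \sqrt N\,\mathfrak R\ \le\ 1+5\delta+(12\delta)^M\sqrt d. \tag{3.1}$$
We say that *root-$N$ estimation is possible* if some estimator has error $O_P(N^{-1/2})$ uniformly over the class. The next two results hold for both classes.

**Corollary 3.1 (Number of Treatments).** *Fix $M$, and let $N\to\infty$ with $\delta=\sqrt{d\log N/N}\to0$.*

*(a) Root-$N$ estimation is possible if and only if $d=O((N/\log N)^{M/(M+1)})$.*

*(b) If $d\le N^{1-\eta}$ for a fixed $\eta>0$, then $\mathfrak R\asymp N^{-1/2}+(d/N)^{(M+1)/2}(\log N)^{M/2}$.*

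**Corollary 3.2 (Number of Groups).** *Let $T\ge d\to\infty$ and $\delta\to0$, and allow $M$ to vary. Fix $\eta\in(0,1)$ and put*
$$M^*=\frac{\log d}{2\log(1/\delta)}.$$
*Root-$N$ estimation is possible if $M\ge(1+\eta)M^*$, and impossible if $M\le(1-\eta)M^*$.*

For instance, $d\asymp T/\log^2T$ and $\delta=\sqrt{d\log T/T}$ give $M^*\sim\log T/\log\log T$.

Least squares does not gain these higher powers of $\delta$. The next result exhibits the known feedback bias within our class.

**Proposition 3.1 (Least Squares).** *Fix $M$ and let $T\ge d\to\infty$. Uniformly over $\mathcal P(\delta)$, $\sqrt N(\widehat\beta_1-\beta_{0,1})=O_P(1+\delta\sqrt d)$. Along some sequence of laws in $\mathcal P^*(\delta)$,*
$$\sqrt N(\widehat\beta_1-\beta_{0,1})\le-\tfrac13\delta\sqrt{d/M}+O_P(1).$$

**Remark 3.1 (Comparison with CGST).** Fix $M$ and let $\delta=\sqrt{d\log N/N}\to0$. Laws in $\mathcal P^*(\delta)$ satisfy Assumptions 3.1–3.6 of CGST, with controls $X_{mt}$ and with true and estimated reduced forms equal to zero. Here we read their bound on the treatments coordinatewise, since a Euclidean bound together with their eigenvalue condition would force $d$ to be bounded.

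By Proposition 3.1, parts (b) and (c) of their Theorem 3.1 can fail once $d^2\log N/N\to\infty$. In bounding the term $S_2$, their proof treats $\|N^{-1/2}\sum D_{mt}U_{mt}\|$ as $O_P(1)$, although its second moment is $d$ on this class. Their Euclidean rate $\sqrt{d/N}$ is unaffected.

## 4 Discussion of the Conditions

### 4.1 Convergence of the Pooled Gram Matrix

CGST restrict $\bar Q$, whereas we restrict each $Q_m$. For a fixed number of i.i.d. groups, the two rates in probability are the same.

**Lemma 4.1 (Pooled and Group Rates).** *Let $M$ be fixed and the groups i.i.d. If $\|\bar Q-Q\|=O_P(\delta_N)$, then $\max_m\|Q_m-Q\|=O_P(\delta_N)$.*

If the eigenvalues of $Q$ are bounded away from zero and $\delta_N\to0$, we may therefore apply Theorem 3.2(a) with $\delta$ a large multiple of $\delta_N$. Under Assumption 3.1, the pooled condition alone then gives each coordinate of $\check\beta$ the error $O_P(N^{-1/2}\{1+\delta_N^M\sqrt d\})$.

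### 4.2 Dependence, Feedback and the First Stage

The least favorable laws have a periodic product schedule and permanent group types. They are stationary but not mixing. Their feedback rules are unknown to the econometrician, as in CGST. We make no lower bound claim for models with uniform mixing or a known feedback rule.

The lower bound carries over to any larger model with an unknown first stage. The upper bound assumes known residuals. Finally, we do not know whether $\kappa$ can be removed from (3.1). It affects neither corollary.

## A Notation

We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|V\|_{L^2}=(\mathbb EV^2)^{1/2}$. Total variation distance is the largest difference between the probabilities of an event. Vectors in $\mathbb R^{2^M}$ are indexed by subsets $S\subseteq[M]$, with unit vectors $e_S$. For signs $\epsilon_1,\dots,\epsilon_M$, put $\epsilon_S=\prod_{m\in S}\epsilon_m$ and $\epsilon_\emptyset=1$. Let
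$$a=\sqrt{1-\delta^2},\qquad \xi_m=\frac1T\sum_tD_{mt}U_{mt},\qquad \bar\xi=\frac1M\sum_m\xi_m.$$

## B Proofs

**Definition B.1 (Block Experiment).** The parameters are a vector $b\in\mathbb R^{2^M}$ and a *rule* $(S_0,\omega,\varphi)$, where $S_0\subseteq[M]$, $\omega\in\mathbb R$ and $\varphi\in[0,2\pi]^M$. *Measuring* a vector $x$ returns $x'b$ plus a fresh $N(0,1)$ error. There are $M$ roles, which act independently given the parameters. Role $m$ does the following.

1. For each $S\ni m$, it measures $ae_S$ and obtains $Z_{m,S}=ab_S+u_{m,S}$.
2. It draws a sign $\epsilon_m$. The conditional mean of this sign is $\cos(\omega Z_{m,S_0}+\varphi_m)$ if $m\in S_0$, and zero otherwise.
3. For each $S\not\ni m$, it measures $e_S+\delta\epsilon_me_{S\cup\{m\}}$ and obtains $Z_{m,S}=b_S+\delta\epsilon_mb_{S\cup\{m\}}+u_{m,S}$.

Within a step, measurements follow a fixed order. The data are $O=(\epsilon,Z)$.

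The Gram matrix $\sum xx'$ of role $m$ is block diagonal over the pairs $\{S,S\cup\{m\}\}$ with $S\not\ni m$. Each diagonal block equals
$$\begin{pmatrix}1&\delta\epsilon_m\\ \delta\epsilon_m&1\end{pmatrix}. \tag{B.1}$$

### Proof of Theorem 3.1

**Step 1: From measurements to a stationary panel.** Let $\mathsf H$ be the Hartley matrix, with entries $d^{-1/2}\{\cos(2\pi jk/d)+\sin(2\pi jk/d)\}$ for $0\le j,k<d$. It is orthogonal, its entries are at most $\sqrt{2/d}$ in absolute value, and its first row is constant. For $b\in\mathbb R^d$, put $\beta_0=\mathsf Hb/\sqrt T$. Then
$$\beta_{0,1}=\frac1{\sqrt{Td}}\sum_{k=1}^db_k. \tag{B.2}$$

Let $n=\lfloor T/d\rfloor$, so that $T/n\le2d$. To measure $x\in\mathbb R^d$, a group sets $X_t=\sqrt{T/n}\,\mathsf Hx$ for $n$ consecutive periods, with fresh fair signs $P_t$ and standard normal errors $U_t$. Over this run,
$$n^{-1/2}\sum_tP_tY_t=x'b+n^{-1/2}\sum_tP_tU_t,$$
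which is the required outcome. The remaining information in the run consists of the prices and the deviations of $P_tU_t$ from their average. These have a fixed law and are independent of all outcomes and of all decisions based on outcomes. Every vector that we measure has $\|x\|_1\le3/2$, so $\|X_t\|_\infty\le3$.

A *cycle* consists of $d$ measurements followed by $T-nd$ periods with $X_t=0$. Each group repeats its cycle with fresh randomness over all integer times, and shifts the time origin by its own independent uniform phase in $[T]$. The resulting process is strictly stationary. The window $t=1,\dots,T$ contains each position of the cycle exactly once.

**Step 2: The parametric term.** Put $\chi=(c\delta)^M\sqrt d/\kappa$, and suppose that $\chi\le1$. Let each cycle measure the $d$ unit vectors, so that $Q_m=I$. Compare $\beta_0=\pm(1,0,\dots,0)'/(4\sqrt N)$. This is a test between $N(1/4,1)$ and $N(-1/4,1)$, whose average error probability is at least $\Phi(-1/4)>2/5$. Since $(1+\chi)/8\le1/4$, the theorem follows in this case. From now on, let $\chi>1$.

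**Step 3: The design.** Put
$$B=M+\lceil3(2e)^M\rceil,\qquad J=\lfloor d/(2^MB)\rfloor,\qquad \mu=\frac{\delta^M}{28M3^M\kappa}.$$
Choose an absolute constant $C$ such that $2^{M+2}B\le C^M$ and $28M3^M\le C^M$ for all $M$. Then $\mu\sqrt d\ge\chi(cC)^{-M}$. Also, $\chi>1$ implies $d\ge c^{-2M}$. For a sufficiently small absolute $c$, it follows that $J\ge1$, hence $J\ge2dC^{-M}$, and
$$J\mu^2\ge2(c^2C^3)^{-M}\ge100\cdot2^{M+3},\qquad \frac{J\mu}{2\sqrt{Td}}\ge\frac{\chi(cC^2)^{-M}}{\sqrt T}\ge\frac{\chi}{\sqrt N}. \tag{B.3}$$

Divide $2^MJB$ coordinates of $b$ into $B$ *segments*, each made of $J$ blocks of size $2^M$. Each block has its own rule, which is common to all groups. The remaining coordinates of $b$ are zero.

For every segment $s$, group $m$ draws a permanent *type* $(r_{ms},\zeta_{ms})$, uniformly on $[M]\times\{\pm1\}$. All types and phases are independent. In each cycle, the group visits the blocks consecutively in a fixed order. In a block of segment $s$ it plays role $r_{ms}$, except that it multiplies its sign by $\zeta_{ms}$ before the late measurements. It then measures the remaining unit vectors.

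For fixed $b$ and fixed rules, the groups are i.i.d. and stationary. A group's window *cuts* at most one block, showing its end in one cycle and its beginning in the next. The role is the same in both cycles. Hence $\mathsf H'Q_m\mathsf H$ is a direct sum of ones and of matrices (B.1), with the sign replaced by $\zeta_{ms}$ times a number in $[-1,1]$. That number is independent of $\zeta_{ms}$. Therefore $\|Q_m-I\|\le\delta$ and $\mathbb EQ_m=I$. The law belongs to $\mathcal P^*(\delta)$ whenever $\|b\|^2\le100d$.

**Step 4: The prior.** Draw independent fair signs $h_1,\dots,h_B$. Given these signs, draw the block parameters independently, using the prior $\nu_{h_s}$ of Lemma C.1 in segment $s$. By part (c) of that lemma, $\mathbb E\|b\|^2\le d$. The prior probability of leaving $\mathcal P^*(\delta)$ is thus at most $0.01$.

Call segment $s$ *good* if none of its blocks is cut, the roles $r_{1s},\dots,r_{Ms}$ are distinct, and all $\zeta_{ms}=1$. Given the phases, at least $B-M$ segments are uncut. Each of them is good independently, with probability $M!/(2M)^M\ge(2e)^{-M}$. A good segment therefore exists with probability at least $1-e^{-3}$.

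**Step 5: Reduction to a test.** Condition on phases and types for which a good segment exists, and let $s$ be the first one. Condition also on all parameters and observations outside segment $s$. These are independent of the parameters and observations inside it.

By Step 1, $\widehat\theta$ is now a randomized function of $J$ block data sets $O_1,\dots,O_J$, which are i.i.d. given $h_s$. By (B.2), $\beta_{0,1}$ is a known constant plus $\Theta/\sqrt{Td}$, where $\Theta$ is the sum of the coordinates of $b$ in segment $s$. Let $\widehat\Theta$ be the estimator of $\Theta$ induced by $\widehat\theta$.

By Lemma C.1(a), the two laws of $(O_1,\dots,O_J)$ are within $J/(100d)\le0.01$ in total variation. Hence $\mathrm P(h_s\widehat\Theta\le0)\ge0.495$. By parts (b) and (c), given $h_s$, the sum $\Theta$ has mean $h_sJ\mu$ and variance at most $2^{M+1}J$. Chebyshev's inequality and (B.3) give $\mathrm P(h_s\Theta\le J\mu/2)\le0.01$. Thus
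$$\mathrm P(|\widehat\Theta-\Theta|\ge J\mu/2)\ge0.485.$$

Now remove the conditioning and use (B.3). With probability at least $0.485(1-e^{-3})-0.01>2/5$, the law lies in $\mathcal P^*(\delta)$ and $|\widehat\theta-\beta_{0,1}|\ge\chi/\sqrt N$. Some law in the class must give this error with at least that probability. Since $\chi\ge(1+\chi)/8$, the proof is complete. ∎

### Proof of Theorem 3.2

The estimator is equivariant under invertible linear changes of $D_{mt}$ and under rescaling of $Y_{mt}$. We may thus take $Q=I$, $\|\alpha\|=1$ and $\bar\sigma=1$. Assumption 3.1 gives $\mathbb E\xi_m=0$ and $\mathbb E\xi_m\xi_m'\preceq I/T$.

**Step 1: Replacing the expansion point.** By Definition 2.1,
$$\check\beta-\beta_0=\frac1M\sum_mW_m(\bar Q)\xi_m+\Big(I-\frac1M\sum_mW_m(\bar Q)Q_m\Big)\bar Q^{-1}\bar\xi.$$
On $\mathcal E_\delta$ we have $\|\bar Q^{-1}\|\le2$, and Lemma C.3 gives
$$\Big\|\check\beta-\beta_0-\frac1M\sum_mW_m(I)\xi_m\Big\|\le(M+2)(4\delta)^M\frac1M\sum_m\|\xi_m\|.$$
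The right side has $L^2$ norm at most $(M+2)(4\delta)^M\sqrt{d/T}$. This is at most $(12\delta)^M\sqrt{d/N}$, because $(M+2)\sqrt M\le3^M$.

**Step 2: The leave-group-out sum.** Put $E_i=(I-Q_i)1\{\|I-Q_i\|\le\delta\}$ and
$$y_m=\alpha'\sum_{r=1}^{M-1}\operatorname{Av}E_{i_1}\cdots E_{i_r}\,\xi_m,$$
with $\operatorname{Av}$ as in Definition 2.1. On $\mathcal E_\delta$, $y_m=\alpha'(W_m(I)-I)\xi_m$. The matrix multiplying $\xi_m$ is independent of group $m$ and has norm at most $2\delta$. Hence $\mathbb Ey_m^2\le4\delta^2/T$.

For $l\ne m$, let $y_m^{(l)}$ be $y_m$ with $E_l$ replaced by zero. A fraction $r/(M-1)$ of the $r$-tuples contain $l$, and $\sum_rr\delta^r\le4\delta$. Therefore
$$\|y_m-y_m^{(l)}\|_{L^2}\le\frac{4\delta}{(M-1)\sqrt T}.$$
The variable $y_m^{(l)}$ does not involve group $l$, while $y_l$ and $y_l^{(m)}$ have mean zero given all groups other than $l$. The same holds with $l$ and $m$ exchanged. It follows that
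$$\mathbb Ey_my_l=\mathbb E(y_m-y_m^{(l)})(y_l-y_l^{(m)})\le\frac{16\delta^2}{(M-1)^2T}.$$
Summing gives $\mathbb E(M^{-1}\sum_my_m)^2\le20\delta^2/N$. Together with Step 1, this proves (a).

**Step 3: Normality.** Under the conditions of (b), $R_N=o_P(1)$. Order the observations group by group. The terms $N^{-1/2}\alpha'D_{mt}U_{mt}$ are then martingale differences. Their conditional variances sum to $\sigma^2\alpha'\bar Q\alpha\to_P\sigma^2$. Their conditional fourth moments sum to at most a constant times
$$N^{-1}\max_{m,t}(\alpha'D_{mt})^2\,\alpha'\bar Q\alpha=o_P(1).$$
These two conditions imply that the sum converges to $N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1, with a constant limiting variance). Finally, $\alpha'\bar Q^{-1}\alpha\to_P1$, and
$$\widehat\sigma^2=N^{-1}\sum_{m,t}U_{mt}^2-\bar\xi'\bar Q^{-1}\bar\xi\to_P\sigma^2,$$
because $\mathbb E\|\bar\xi\|^2\le d/N$. ∎

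### Proof of Corollaries 3.1 and 3.2

In Corollary 3.1, eventually $T\ge d$ and $\delta\le1/2$. Put $z=\delta^M\sqrt d$, so that $z^2=d^{M+1}(\log N/N)^M$. If $z$ is bounded, (3.1) gives the root-$N$ rate. If $z\to\infty$ along a subsequence, then along it
$$\kappa^2=1+2M+\frac{2\log z}{\log(1/\delta)}\le1+2M+2\log_2z.$$
Hence $z/\kappa\to\infty$, and Theorem 3.1 excludes the root-$N$ rate. This proves (a). Under the condition of (b), $\kappa$ is bounded, and (3.1) gives the claim.

In Corollary 3.2, $(C\delta)^M=\delta^{M(1+o(1))}$ for every fixed $C>0$. If $M\ge(1+\eta)M^*$, then $(12\delta)^M\sqrt d\to0$. If $M\le(1-\eta)M^*$, then eventually $(c\delta)^M\sqrt d\ge d^{\eta/4}$, while $\kappa^2\le1+\log_2d$. Apply (3.1) and Theorem 3.1, respectively. ∎

### Proof of Proposition 3.1

After normalizing $Q=I$, the upper bound follows from $\widehat\beta-\beta_0=\bar\xi+(\bar Q^{-1}-I)\bar\xi$.

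For the example, use Step 1 of the proof of Theorem 3.1 with $b=0$. Form $\lfloor d/2\rfloor$ pairs of coordinates, and measure any remaining unit vector once. In each pair, group $m$ measures $(a,0)'$ and obtains $u_{m1}$. It sets $\epsilon_m=\operatorname{sign}u_{m1}$, measures $(\delta\epsilon_m,1)'$ and obtains $u_{m2}$. The Gram matrix of the pair is (B.1) and the signs are symmetric, so the law lies in $\mathcal P^*(\delta)$.

Write $\bar\epsilon=M^{-1}\sum_m\epsilon_m$. In a pair that no window cuts, the two least squares coordinates of $b$ sum to
$$\Xi=\frac{M^{-1}\sum_m\{au_{m1}+(1+\delta\epsilon_m)u_{m2}\}}{1+\delta\bar\epsilon}.$$
We have $\mathbb E\Xi^2\le8/M$. By the symmetry of $\bar\epsilon$,
$$\mathbb E\Xi=a\sqrt{\frac2\pi}\,\mathbb E\frac{\bar\epsilon}{1+\delta\bar\epsilon}=-a\sqrt{\frac2\pi}\,\mathbb E\frac{\delta\bar\epsilon^2}{1-\delta^2\bar\epsilon^2}\le-\frac{2\delta}{3M}.$$
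Given the phases, the uncut pairs are i.i.d. There are at most $2M+1$ other coordinates. Their estimates are $O_P(1)$, since the Gram matrix is block diagonal with eigenvalues at least $1/2$. By (B.2), $\sqrt N\widehat\beta_1$ is $\sqrt{M/d}$ times the sum of all estimated coordinates. Chebyshev's inequality completes the proof. ∎

### Proof of Lemma 4.1

Let $Q_0$ be an independent copy of $Q_1$. Replacing $Q_1$ by $Q_0$ preserves the law of $\bar Q$. Subtracting the two versions gives $\|Q_1-Q_0\|=O_P(\delta_N)$. Hence $\|Q_m-Q_l\|=O_P(\delta_N)$ for all $m,l$. Now write $Q_m-Q=\bar Q-Q+M^{-1}\sum_l(Q_m-Q_l)$. ∎

## C Supplementary Lemmas

**Lemma C.1 (Two Priors for One Block).** *Let $M,d\ge1$, $0<\delta\le1/2$ and $\Lambda=28M3^M\kappa$. There are priors $\nu_+$ and $\nu_-$ on the parameters of Definition B.1 with the following properties.*

- *(a) The two marginal laws of $O$ are within $1/(100d)$ in total variation.*
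- *(b) Under $\nu_\pm$, the mean of $\sum_Sb_S$ is $\pm\delta^M/\Lambda$.*
- *(c) Under $(\nu_++\nu_-)/2$, the vector $b$ is standard normal.*

**Lemma C.2 (A Bounded Substitute for a Gaussian Score).** *For each integer $K\ge1$, there is a finite sum $\psi_K(y)=\sum_jc_j\sin(\omega_jy)$ with $\sum_j|c_j|\le7\sqrt K$ and the following property. Let $(G,Z)$ be jointly Gaussian, with $G\sim N(0,1)$ and $\operatorname{Var}(\mathbb E[G\mid Z])\le\rho^2$ for some $\rho\in[0,1]$. Then*
$$\mathbb E\,G\psi_K(G)=1,\qquad \big\|\mathbb E[\psi_K(G)-G\mid Z]\big\|_{L^2}\le4\sqrt K(\rho/2)^K.$$

**Lemma C.3 (Algebra of the Weights).** *If $\max_i\|Q_i-I\|\le\delta\le1/2$, then*
$$\Big\|I-\frac1M\sum_mW_m(\bar Q)Q_m\Big\|\le(4\delta)^M,\qquad \max_m\|W_m(\bar Q)-W_m(I)\|\le M(4\delta)^M.$$

## D Proofs for Section C

### Proof of Lemma C.1

**Step 1: A perturbation that the data cannot see.** Let $\mathrm P_0$ be the law of $(b,O)$ when $b\sim N(0,I)$ and all signs are independent fair coins. Define
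$$\sigma_S^2=1+a^2|S|,\qquad V_S=a\sum_{m\in S}u_{m,S}-b_S=a\sum_{m\in S}Z_{m,S}-\sigma_S^2b_S,$$
$$v_S=(-\delta)^{M-|S|}\epsilon_S,\qquad F=\sum_Sv_SV_S.$$
Under $\mathrm P_0$, the variables $V_S\sim N(0,\sigma_S^2)$ are independent of each other and of $\epsilon$. Given $\epsilon$, the vector $(V,Z)$ is centered Gaussian, and
$$\operatorname{Cov}(F,Z_{m,S}\mid\epsilon)=\begin{cases}v_S(a-a)=0,&m\in S,\\ -(v_S+\delta\epsilon_mv_{S\cup\{m\}})=0,&m\notin S.\end{cases}$$
Hence
$$\mathbb E_0[F\mid O]=0. \tag{D.1}$$

Given $\epsilon$, we also have $\operatorname{Var}F\le\sigma_{[M]}^2(1+\delta^2)^M$. The squared correlation of $V_{[M]}$ with $F$ is thus at least $(1+\delta^2)^{-M}\ge1-M\delta^2$. Since $F$ is orthogonal to $Z$, the fraction of the variance of $V_{[M]}$ explained by $Z$ is at most $\rho^2$, where
$$\rho=\min(1,\sqrt M\delta)\le(\sqrt M\delta)^{1/M}\le2\delta^{1/M}. \tag{D.2}$$

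**Step 2: Making the perturbation bounded.** Put $L=\log_2(100d)$ and $\ell=\log_2(1/\delta)\ge1$. Choose $K_{[M]}=\lceil ML/\ell\rceil$, and $K_S=\lceil L\rceil$ for all other $S$. Since $L/\ell\le7\kappa^2$ and $\delta^2\le1/\ell$,
$$\delta^{2(M-|S|)}K_S\le8M\kappa^2\qquad\text{for all }S.$$
Write $\psi_{K_S}(y)=\sum_jc_{S,j}\sin(\omega_{S,j}y)$ as in Lemma C.2. Using $\sigma_S^2\le2M$ and $\sum_S2^{|S|}=3^M$, we obtain
$$\sum_{S,j}2^{|S|}\delta^{M-|S|}\sigma_S|c_{S,j}|\le7\sum_S2^{|S|}\delta^{M-|S|}\sigma_S\sqrt{K_S}\le\Lambda. \tag{D.3}$$
Define
$$f=\sum_Sv_S\sigma_S\,\psi_{K_S}(V_S/\sigma_S).$$
Apply Lemma C.2 given $\epsilon$, using (D.2) for $S=[M]$ and $\rho=1$ otherwise. In each case $(\rho/2)^{K_S}\le2^{-L}$. By (D.1) and (D.3),
$$\mathbb E_0\big|\mathbb E_0[f\mid O]\big|\le4\cdot2^{-L}\sum_S\delta^{M-|S|}\sigma_S\sqrt{K_S}\le\frac{\Lambda}{100d}. \tag{D.4}$$

**Step 3: Producing the perturbation with independent roles.** Define a prior $\nu$ by drawing three independent objects: a vector $b\sim N(0,I)$, a uniform $\varphi\in[0,2\pi]^M$, and an index $(S,j)$ with probability
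$$2^{|S|}\delta^{M-|S|}\sigma_S|c_{S,j}|/\Lambda.$$
Given the index, set $S_0=S$ and $\omega=a\omega_{S,j}/\sigma_S$, and define the weight
$$w=(-1)^{M-|S|}\operatorname{sign}(c_{S,j})\sin\Big(-\omega_{S,j}\sigma_Sb_S-\sum_{m\in S}\varphi_m\Big).$$
By (D.3), the index probabilities sum to at most one. With the remaining probability, set $S_0=\emptyset$, $\omega=0$ and $w=0$.

Given the parameters, the likelihood ratio of $O$ relative to fair signs is
$$\mathcal L=\prod_{m\in S_0}\{1+\epsilon_m\cos(\omega Z_{m,S_0}+\varphi_m)\}.$$
Its average over $\varphi$ is one. Moreover,
$$\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\{1+\epsilon_m\cos(z+\phi)\}\,d\phi=\frac{\epsilon_m}2e^{iz}.$$
Multiply these identities over $m\in S$ with $z=\omega Z_{m,S}$, multiply by $e^{-i\omega_{S,j}\sigma_Sb_S}$, and take imaginary parts. For fixed $(b,O)$ and $(S,j)$, the average of $w\mathcal L$ over $\varphi$ is therefore
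$$(-1)^{M-|S|}\operatorname{sign}(c_{S,j})\,2^{-|S|}\epsilon_S\sin(\omega_{S,j}V_S/\sigma_S).$$
Averaging over the index gives $f/\Lambda$.

Each $\psi_K$ is odd, so $\int w\,d\nu=\mathbb E_0f/\Lambda=0$. Since $|w|\le1$, the measures $d\nu_\pm=(1\pm w)\,d\nu$ are probabilities, and they satisfy (c). Under $\nu_\pm$, the pair $(b,O)$ has density $1\pm f/\Lambda$ with respect to $\mathrm P_0$. The total variation distance between the two laws of $O$ is thus $\mathbb E_0|\mathbb E_0[f\mid O]|/\Lambda$, and (D.4) proves (a).

**Step 4: The means.** In $\mathbb E_0[f\sum_{S'}b_{S'}]$, each term of $f$ with $S\ne\emptyset$ contributes zero, because $\epsilon_S$ is centered and independent of $(b,u)$. For $S=\emptyset$ we have $V_\emptyset=-b_\emptyset$ and $\sigma_\emptyset=1$. By Lemma C.2, this term contributes $-(-\delta)^M$. Exchanging the labels of the two priors if necessary gives (b). ∎

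### Proof of Lemma C.2

Write $\arcsin z=\sum_{k\text{ odd}}p_kz^k$, where $p_k>0$ and $\sum_kp_k=\pi/2$. Put $\tau=1/(4\sqrt K)$ and
$$g(y)=\tau^{-1}\sum_{k\le K,\ k\text{ odd}}p_k\sin^k(\tau y).$$
Then $g(y)=y+O(|y|^{K+1})$ near zero. For odd $k$, the function $\sin^k(\tau y)$ is a sum, over $s\in\{\pm1\}^k$, of terms $\pm2^{-k}\sin(\tau y\sum_is_i)$. Hence $g(y)=\sum_j\gamma_j\sin(\omega_jy)$, with $\sum_j|\gamma_j|\le2\pi\sqrt K$ and $\omega_j^2\le K/16$.

Set $c_j=\gamma_je^{\omega_j^2/2}$. For $k\le K$,
$$2^{-k}\sum_s\exp\Big\{\frac{\tau^2}2\Big(\sum_is_i\Big)^2\Big\}=\mathbb E\cosh^k(\tau G)\le\mathbb Ee^{k\tau^2G^2/2}\le\sqrt{16/15}.$$
Thus $\sum_j|c_j|\le2\pi\sqrt{16K/15}\le7\sqrt K$.

By construction, $\mathbb E\psi_K(y+G)=g(y)$. Let $\mathrm{He}_k$ denote the Hermite polynomials, normalized by $\mathbb E\,\mathrm{He}_k(G)^2=k!$. Gaussian integration by parts gives $\mathbb E[\psi_K(G)\mathrm{He}_k(G)]=g^{(k)}(0)$. In particular, $\mathbb E\,G\psi_K(G)=1$, and in $L^2$
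$$\psi_K(G)-G=\sum_{k>K}g^{(k)}(0)\,\mathrm{He}_k(G)/k!.$$
Write $\mathbb E[G\mid Z]=rG'$, with $G'$ standard normal and $0\le r\le\rho$. Then $\mathbb E[\mathrm{He}_k(G)\mid Z]=r^k\mathrm{He}_k(G')$. We also have $|g^{(k)}(0)|^2\le4\pi^2K(K/16)^k$, and $K^k/k!\le e^k$ for $k>K$. The squared norm in the lemma is therefore at most
$$4\pi^2K\sum_{k>K}(\rho^2/4)^k\le\frac{4\pi^2}3K(\rho/2)^{2K}\le16K(\rho/2)^{2K}.\qquad∎$$

### Proof of Lemma C.3

Put $\Gamma_i=I-\bar Q^{-1}Q_i$, so that $\|\Gamma_i\|\le4\delta$. Let $\Pi_r$ be the average of $\Gamma_{i_1}\cdots\Gamma_{i_r}$ over ordered tuples of distinct indices in $[M]$, with $\Pi_0=I$. Since $\bar Q^{-1}Q_m=I-\Gamma_m$,
$$\frac1M\sum_mW_m(\bar Q)Q_m=\sum_{r=0}^{M-1}(\Pi_r-\Pi_{r+1})=I-\Pi_M.$$
This proves the first bound.

For the second, let $\phi(A)=A^{-1}$. Its $r$th derivative is the symmetric multilinear map
$$\phi^{(r)}(A)[H_1,\dots,H_r]=(-1)^r\sum_\pi A^{-1}H_{\pi(1)}A^{-1}\cdots H_{\pi(r)}A^{-1},$$
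where $\pi$ ranges over permutations. The $r$th term of $W_m(A)$ therefore equals
$$\frac1{r!}\operatorname{Av}\phi^{(r)}(A)[Q_{i_1}-A,\dots,Q_{i_r}-A].$$
Hold the $Q_i$ fixed and differentiate this term with respect to $A$ in a direction $H$. The result is $\Delta_r-\Delta_{r-1}$, where $\Delta_{-1}=0$ and
$$\Delta_r=\frac1{r!}\operatorname{Av}\phi^{(r+1)}(A)[H,Q_{i_1}-A,\dots,Q_{i_r}-A].$$
The derivative of $W_m$ thus telescopes to $\Delta_{M-1}$.

Take $H=\bar Q-I$. On the segment from $I$ to $\bar Q$, we have $\|A^{-1}\|\le2$ and $\|Q_i-A\|\le2\delta$. Hence
$$\|\Delta_{M-1}\|\le M\,2^{M+1}\delta(2\delta)^{M-1}=M(4\delta)^M.$$
Integrating along the segment completes the proof. ∎
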